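\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\re}{\operatorname{Re}}

\title{When Does Momentum Accelerate ADMM Gradient Tracking? Counterexamples and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Sebasti\'an, Franceschelli, Gasparri, Montijano and Sag\"u\'es that momentum always accelerates gradient tracking based on the alternating direction method of multipliers. That theorem is false as stated, so it cannot be proved at full strength: with admissible parameters, the method diverges on two nodes for every step size. We give elementary, self-contained proofs of corrected statements. First, we show that the stability of one matrix decides linear convergence for small step sizes, and we give an explicit sufficient condition valid on every connected graph. Next, we find exactly the parameters for which the claimed inequality holds, with the rates defined as in the original proof. For the actual rates of the auxiliary variables, we obtain a sharp threshold for acceleration when the penalty or the relaxation parameter is small. No singular perturbation theorem and no earlier convergence result is used.
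\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} consensus optimization, the nodes of a network minimize a sum of private costs by exchanging messages with their neighbors. Every iteration costs a round of communication, so it matters whether a modification of an algorithm is guaranteed to make it faster.

Two families of methods converge linearly with constant parameters: gradient tracking (GT) \cite{qu,nedic} and the alternating direction method of multipliers (ADMM) \cite{bastianello}. Carnevale et al.\ \cite{carnevale} joined them in \textsf{ADMM-GT}, where ADMM tracks the averages needed for a gradient step. Their analysis rests on singular perturbations, and \cite{unifying} carries it out for general consensus protocols. Momentum \cite{polyak} is a natural candidate for speeding up such a scheme, but it needs care. It can worsen some modes of a linear iteration \cite{iutzeler}, and the convergence conditions for inertial fixed-point methods couple the momentum and relaxation parameters \cite{cortild}.

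Sebasti\'an et al.\ \cite{source} added momentum to \textsf{ADMM-GT} and named the result \textsf{A2DMM-GT}. Using two nested singularly perturbed systems, they state that it converges linearly \cite[Prop.~1]{source} and, as their main theorem, that it is faster than \textsf{ADMM-GT} for all admissible momentum parameters \cite[Thm.~2]{source}. Both statements are false. Section~\ref{sec:examples} gives a counterexample that can be checked by hand. We know of no earlier correction.

\textbf{Our main contribution} (Section~\ref{sec:main}) is a corrected version of both statements with a simpler analysis. The consensus and auxiliary variables form a single linear filter, so they need not be split into time scales. The rate comparison then follows from a quadratic polynomial and a first-order eigenvalue expansion, and convergence follows from two scalar inequalities. For the rates used in \cite{source}, our criterion covers the whole parameter range. For the actual rates it is sharp in two limiting regimes; we do not have a closed-form criterion for all parameters.

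\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Formulation}
Consider a connected undirected graph with $\mathsf N\ge2$ nodes.\footnote{\textbf{Notation.} We write $\|\bullet\|$ for the Euclidean norm and its induced norm, $\sigma_j(\bullet)$ for the eigenvalues of a matrix and $\spr(\bullet)$ for its spectral radius. The vector of ones is $\m 1$, and $\m J=\m 1\m 1^\top/\mathsf N$. Network matrices act coordinatewise on variables with entries in $\mathbb R^n$. Equation numbers of \cite{source} refer to its arXiv version.} Node $i$ has degree $d_i$ and a $c$-strongly convex cost $f_i:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. The nodes seek
\begin{equation}
x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^{\mathsf N}f_i(x).
\end{equation}
The vector $\m x$ stacks the local estimates $\m x_i$, the vector $\m g(\m x)$ stacks the gradients $\nabla f_i(\m x_i)$, and $\m x^*=\m 1\otimes x^*$.

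An auxiliary vector $\m z$ has one entry for each ordered pair $(i,j)$ of neighbors. Given $\rho>0$, define
\begin{equation*}
(\m A\m r)_{ij}=\m r_i,\quad(\m P\m z)_{ij}=\m z_{ji},\quad\m H=(\m I+\rho\m A^\top\m A)^{-1}.
\end{equation*}
Then $\m A^\top\m A=\mathsf{diag}(d_i)$, and $\m P$ is symmetric and orthogonal with both $1$ and $-1$ as eigenvalues. The graph Laplacian is $\m A^\top(\m I-\m P)\m A$. Its smallest nonzero eigenvalue is denoted by $\chi$.

\subsection{Two Facts on Eigenvalues}
The first fact is the Schur--Cohn test in degree two \cite{jury}. For real $b$ and $m,R\ge0$, both roots of $\sigma^2-b\sigma+m$ have modulus less than $R$ if and only if
\begin{equation}\label{eq:jury}
m<R^2\quad\text{and}\quad|b|R<R^2+m.
\end{equation}
The second is classical first-order perturbation theory \cite[Ch.~II]{kato}. We include its short proof.

\begin{theorem}\label{th:pert}
Let $\m M(h)$ be a square matrix, smooth in $h$ near $0$. Suppose that $\m M(0)\m V=\m V$, $\m U\m M(0)=\m U$, $\m U\m V=\m I_p$ with $p\ge1$, and that $\m M(0)$ has only $p$ eigenvalues of modulus at least $1$, counted with multiplicity. If $\m U\m M(h)\m V=\m I-h\m K+o(h)$, then, as $h\downarrow0$,
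\begin{equation*}
\spr(\m M(h))=1-h\min_j\re\sigma_j(\m K)+o(h).
\end{equation*}
\end{theorem}
\begin{proof}
In the splitting $\operatorname{range}\m V\oplus\ker\m U$,
\begin{equation*}
\m M(h)=\begin{pmatrix}\m I-h\m K+o(h)&O(h)\\O(h)&\m S+O(h)\end{pmatrix},\quad\spr(\m S)<1.
\end{equation*}
Dividing the first $p$ rows by $h$ shows that
\begin{equation*}
h^{-p}\det\big((1+h\zeta)\m I-\m M(h)\big)\to\det(\zeta\m I+\m K)\det(\m I-\m S)
\end{equation*}
locally uniformly in $\zeta\in\mathbb C$. By Hurwitz's theorem, $p$ eigenvalues equal $1-h\sigma_j(\m K)+o(h)$. The others tend to those of $\m S$. Taking moduli gives the result.
\end{proof}

\subsection{ADMM Gradient Tracking}
Let $a=\epsilon\alpha$. Both algorithms are built from the following filter, with input $\m u^t$ and output $\m r^t$:
\begin{subequations}\label{eq:filter}
\begin{align}
\m r^{t+1}={}&(1-\lambda)\m r^t+\lambda\m H(\m u^t+\m A^\top\m z^t),\label{eq:r}\\
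\m z^{t+1}={}&\mu\m z^t+(1-\mu)\m z^{t-1}\nonumber\\
&-\mu a\big[(\m I+\m P)\m z^t-2\rho\m P\m A\m r^{t+1}\big].\label{eq:z}
\end{align}
\end{subequations}
One copy has input $\m x^t$ and output $\m y^t$. A second has input $\m g(\m x^t)$ and output $\m s^t$. The estimates obey
\begin{equation}\label{eq:x}
\m x^{t+1}=(1-\gamma)\m x^t+\gamma(\m y^{t+1}-\m s^{t+1}).
\end{equation}
Here $\gamma,\rho>0$ and $\alpha\in(0,1)$. \textsf{ADMM-GT} is the case $\lambda=\mu=\epsilon=1$. \textsf{A2DMM-GT}, as given in \cite[Eq.~(10)]{source}, is the case
\begin{equation}\label{eq:range}
\lambda,\mu\in(1,2),\qquad\epsilon\in(0,1).
\end{equation}
The claim of \cite[Thm.~2]{source} is that, for small $\gamma$ and all such parameters, the convergence rate of $\m z^t$ is strictly smaller for \textsf{A2DMM-GT} than for \textsf{ADMM-GT}.

\section{ADMM Gradient Tracking with Momentum}\label{sec:main}
To cover both algorithms at once, we allow $\lambda,\mu\in[1,2)$ and $a\in(0,1)$, and we set
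\begin{equation*}
\kappa=\frac{2-\lambda}{\lambda}\in(0,1],\qquad\nu=\frac{2-\mu}{\mu}\in(0,1].
\end{equation*}

As in \cite{carnevale}, we first remove the modes that never reach the output. Let
\begin{equation*}
\mathcal C=\{\m z:\m P\m z=-\m z,\ \m A^\top\m z=\m 0\},\qquad\mathcal Z=\mathcal C^\perp.
\end{equation*}
The space $\mathcal Z$ is invariant under $\m P$ and contains the range of $\m A$. Hence the component of $\m z^t$ in $\mathcal C$ is decoupled from all other variables. It obeys $\m z^{t+1}-\m z^t=(\mu-1)(\m z^t-\m z^{t-1})$, so it converges. From now on $\m z^t\in\mathcal Z$, and we write \eqref{eq:filter} as
\begin{equation*}
\boldsymbol\xi^{t+1}=\m M\boldsymbol\xi^t+\m B\m u^t,\qquad\boldsymbol\xi^t=(\m r^t,\m z^t,\m z^{t-1}).
\end{equation*}

Two notions of rate must be distinguished. For each, the subscripts $1$ and $2$ refer to \textsf{ADMM-GT} and \textsf{A2DMM-GT}.

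The \emph{actual rate} is $\beta=\spr(\m M)$. An eigenvector of $\m M$ with eigenvalue $\sigma\ne0$ has the form $(\m r,\m z,\m z/\sigma)$. It has $\m z\ne\m 0$, because otherwise \eqref{eq:z} forces $\m r=\m 0$. Thus $\beta$ is the worst-case rate of $\m z^t$ when the estimates are frozen. Counting also the rate $\mu-1$ on $\mathcal C$ would change none of the results of this section.

The \emph{open-loop rate} is the one used in \cite{source}. It ignores the term in $\m r^{t+1}$ in \eqref{eq:z}, which leaves the matrix
\begin{equation*}
\m L=\begin{pmatrix}\mu\m F&(1-\mu)\m I\\\m I&\m 0\end{pmatrix},\qquad\m F=\m I-a(\m I+\m P).
\end{equation*}
We denote by $\hat\beta$ the largest modulus of an eigenvalue of $\m L$ other than $1$. This gives the value $\hat\beta_1=|1-2\alpha|$ found in \cite{source}.

Lemma~\ref{lem:L} computes the spectrum of $\m L$, Lemma~\ref{lem:exp} expands $\beta$, and Lemma~\ref{lem:stable} gives an explicit condition for $\beta<1$. Proposition~\ref{prop:conv} turns stability of the filter into convergence of the algorithm. Theorem~\ref{th:rate}, which needs only the lemmas, compares the rates.

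\begin{lemma}\label{lem:L}
The eigenvalues of $\m L$ are $1$ and $\mu-1$, on the subspace $\m P\m z=-\m z$, and the roots of
\begin{equation}\label{eq:quad}
\sigma^2-\mu(1-2a)\sigma+\mu-1,
\end{equation}
on the subspace $\m P\m z=\m z$. These roots have modulus less than $1$.
\end{lemma}
\begin{proof}
On the two subspaces $\m F$ acts as $1$ and $1-2a$. The characteristic polynomials are therefore $(\sigma-1)(\sigma-\mu+1)$ and \eqref{eq:quad}. Apply \eqref{eq:jury} to \eqref{eq:quad} with $R=1$.
\end{proof}

To restore the feedback, let $\m\Pi=\rho\m A\m H\m A^\top$ and consider $\m T=\m P(2\m\Pi-\m I)$ on $\mathcal Z$. The matrix $\m\Pi$ is symmetric, and its nonzero eigenvalues are $\rho d_i/(1+\rho d_i)\in(0,1)$. So $\|\m T\m z\|\le\|\m z\|$, with equality only if $\m A^\top\m z=\m 0$. A fixed point of $\m T$ therefore lies in $\mathcal C\cap\mathcal Z=\{\m 0\}$. Thus the eigenvalues of $\m T$ lie in the closed unit disk and differ from $1$, and
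\begin{equation}\label{eq:delta}
\delta:=\min_j\re\sigma_j(\m I-\m T)>0.
\end{equation}
This number depends only on the graph and on $\rho$.

\begin{lemma}\label{lem:exp}
With the other parameters fixed,
\begin{subequations}
\begin{align}
\beta&=1-\delta a/\nu+o(a)&&\text{as }a\downarrow0,\label{eq:expa}\\
\beta&=1-\chi\rho a/\nu+o(\rho)&&\text{as }\rho\downarrow0.\label{eq:exprho}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Define
\begin{equation*}
\m U(\m r,\m z,\m z')=\frac{\m z+(1-\mu)\m z'}{2-\mu},\quad\m V\m z=(\m H\m A^\top\m z,\m z,\m z).
\end{equation*}
Then $\m U\m V=\m I$, and \eqref{eq:z} reads
\begin{equation}\label{eq:key}
\m U\boldsymbol\xi^{t+1}=\m U\boldsymbol\xi^t-\frac a\nu\big[(\m I+\m P)\m z^t-2\rho\m P\m A\m r^{t+1}\big].
\end{equation}

At $a=0$ we have $\m M\m V=\m V$ and $\m U\m M=\m U$. Moreover, $\m M$ is block triangular with eigenvalues $1-\lambda$, $\mu-1$ and $1$, the last of multiplicity $\dim\mathcal Z$. For general $a$, \eqref{eq:key} gives $\m U\m M\m V=\m I-(a/\nu)(\m I-\m T)$. Theorem~\ref{th:pert} yields \eqref{eq:expa}.

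At $\rho=0$ the matrix $\m M$ is again block triangular. Let $\m E=(\m I-\m P)/2$. By Lemma~\ref{lem:L}, the only eigenvalue of modulus at least $1$ is $1$, with multiplicity $\dim\m E\mathcal Z$. Take $\m U_0=\m E\m U$ and $\m V_0\m z=(\m A^\top\m z,\m z,\m z)$ for $\m z\in\m E\mathcal Z$. Since $\m E\m P=-\m E$, these maps satisfy the hypotheses of Theorem~\ref{th:pert}, and \eqref{eq:key} gives
\begin{equation*}
\m U_0\m M\m V_0=\m I-\frac{\rho a}{\nu}\,2(\m E\m A)(\m E\m A)^\top+O(\rho^2).
\end{equation*}
The range of $\m E\m A$ is $\m E\mathcal Z$, because its orthogonal complement in the range of $\m E$ is $\mathcal C$. So the eigenvalues of $2(\m E\m A)(\m E\m A)^\top$ on $\m E\mathcal Z$ are the nonzero eigenvalues of $2\m A^\top\m E\m A$, which is the Laplacian. This yields \eqref{eq:exprho}.
\end{proof}

Identity \eqref{eq:key} is an instance of a known principle: for small steps, a momentum coefficient $m$ rescales the step by $1/(1-m)$ \cite{yuan}. The next proof uses the classical ellipse of two-step iterations \cite{manteuffel}.

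\begin{lemma}\label{lem:stable}
If $a<\kappa\nu^2$, then $\beta<1$ for every connected graph and every $\rho>0$. In particular, $\beta_1<1$.
\end{lemma}
\begin{proof}
The rate $\beta$ is continuous in $a$, and it is below $1$ for small $a$ by \eqref{eq:expa}. It therefore suffices to exclude an eigenvalue $\sigma=e^{\mathrm i\varphi}$ when $0<a<\kappa\nu^2$. Eliminating $\m r$ from the eigenvalue equations gives, for some $\m z\ne\m 0$,
\begin{equation}\label{eq:eig}
(1+w)\m z=\m P(2\ell\,\m\Pi-\m I)\m z,
\end{equation}
where
\begin{equation}\label{eq:wl}
w=\frac{\sigma-\mu+(\mu-1)/\sigma}{\mu a},\qquad\frac1\ell=\frac{1+\kappa}2+\frac{1-\kappa}{2\sigma}.
\end{equation}
For $\sigma=1$ this says $\m T\m z=\m z$, which \eqref{eq:delta} excludes. Otherwise $q=1-\cos\varphi>0$. We have $w=(-q+\mathrm i\nu\sin\varphi)/a$, $\sin^2\varphi=2q-q^2$ and $|\ell|\le1/\kappa$. Hence
\begin{align*}
|1+w|^2-1&\ge2q\,\frac{\nu^2-a}{a^2}>2q\,\frac{1-\kappa}{\kappa^2},\\
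|2\ell-1|^2-1&=4|\ell|^2\Big(1-\re\frac1\ell\Big)\le2q\,\frac{1-\kappa}{\kappa^2},
\end{align*}
where the strict inequality uses $a<\kappa\nu^2$ and $\nu\le1$. Since $\m\Pi$ is symmetric with spectrum in $[0,1]$, convexity gives
\begin{equation*}
\|2\ell\,\m\Pi-\m I\|\le\max\{1,|2\ell-1|\}<|1+w|.
\end{equation*}
This contradicts \eqref{eq:eig}.
\end{proof}

The next result replaces \cite[Prop.~1]{source}. It uses the error coordinates of \cite{carnevale} and a comparison of norms of the kind common in GT \cite{qu,nedic}.

\begin{proposition}\label{prop:conv}
Let $\theta=\min\{c/2,1/(L+1)\}$. If $\beta<1$, and in particular if
\begin{equation}\label{eq:safe}
\epsilon\alpha<\frac{2-\lambda}{\lambda}\Big(\frac{2-\mu}{\mu}\Big)^2,
\end{equation}
then there is $\bar\gamma>0$ such that, for every $\gamma\in(0,\bar\gamma)$ and every initial state,
\begin{equation*}
\|\m x^t-\m x^*\|\le C(1-\gamma\theta/2)^t,
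\end{equation*}
with $C$ depending on the initial state. If $\beta\ge1$ and $f_i(x)=\|x\|^2/2$, then for every $\gamma>0$ some trajectory does not converge to $\m x^*$.
\end{proposition}
\begin{proof}
By linearity, $\m r^t=\m y^t-\m s^t$ is the output of \eqref{eq:filter} for the input $\m u^t=\m x^t-\m g(\m x^t)$.

Let $\beta<1$. A constant input $\m u$ has the unique equilibrium $\m G\m u$, where $\m G=(\m I-\m M)^{-1}\m B$. It satisfies
\begin{equation*}
(\m I+\m P)\m z=2\rho\m P\m A\m r,\qquad\m r-\m u=\m A^\top(\m z-\rho\m A\m r).
\end{equation*}
The first equation gives $\m P\m A\m r=\m A\m r$, so all $\m r_i$ agree. It also gives $\m 1^\top(\m z-\rho\m A\m r)=0$, so the second implies $\m 1^\top\m r=\m 1^\top\m u$. Thus the equilibrium output is $\m J\m u$.

Put $\boldsymbol\eta^t=\boldsymbol\xi^t-\m G\m u^t$, and let $[\bullet]_{\m r}$ select the output component. Then
\begin{align*}
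\m x^{t+1}&=\Phi(\m x^t)+\gamma[\m M\boldsymbol\eta^t]_{\m r},\\
\boldsymbol\eta^{t+1}&=\m M\boldsymbol\eta^t-\m G(\m u^{t+1}-\m u^t),
\end{align*}
where $\Phi(\m x)=\m x-\gamma(\m I-\m J)\m x-\gamma\m J\m g(\m x)$. Let $\gamma\le\min\{1,c/L^2\}$. A gradient step on the average cost contracts by the factor $(1-2\gamma c+\gamma^2L^2)^{1/2}\le1-\gamma c/2$. Writing $\m e=\m x-\m x^*$ and comparing $\m g(\m x)$ with $\m g(\m J\m x)$, we get
\begin{gather*}
\|\m J(\Phi(\m x)-\m x^*)\|\le(1-\tfrac{\gamma c}{2})\|\m J\m e\|+\gamma L\|(\m I-\m J)\m e\|,\\
(\m I-\m J)(\Phi(\m x)-\m x^*)=(1-\gamma)(\m I-\m J)\m e.
\end{gather*}
So $W(\m x)=\|\m J\m e\|+(L+1)\|(\m I-\m J)\m e\|$ satisfies $W(\Phi(\m x))\le(1-\gamma\theta)W(\m x)$.

Choose a norm $|\bullet|$ in which $\m M$ has norm $\vartheta<1$. We have $\|\Phi(\m x)-\m x\|\le\gamma(1+L)\|\m e\|$ and $\|\m u^{t+1}-\m u^t\|\le(1+L)\|\m x^{t+1}-\m x^t\|$. Hence, for some $k>0$ independent of $\gamma$,
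\begin{align*}
W(\m x^{t+1})&\le(1-\gamma\theta)W(\m x^t)+\gamma k|\boldsymbol\eta^t|,\\
|\boldsymbol\eta^{t+1}|&\le\gamma kW(\m x^t)+(\vartheta+\gamma k)|\boldsymbol\eta^t|.
\end{align*}
It follows that $W(\m x^t)+\frac{\theta}{2k}|\boldsymbol\eta^t|$ contracts by the factor $1-\gamma\theta/2$ once $\gamma(k+2k^2/\theta+\theta/2)\le1-\vartheta$. Since $\|\m e\|\le W(\m x)$, the first claim holds.

Now let $\beta\ge1$ and $f_i(x)=\|x\|^2/2$, so that $\m u^t=\m 0$ and $\m x^*=\m 0$. Take an eigenvector $(\m r,\m z,\m z/\sigma)$ of $\m M$ with $|\sigma|\ge1$. If $\m r=\m 0$, then \eqref{eq:r} gives $\m A^\top\m z=\m 0$ and Lemma~\ref{lem:L} gives $\m P\m z=-\m z$, forcing $\m z=\m 0$. So $\m r\ne\m 0$, and the real or imaginary part of the eigenvector starts a trajectory with $\m r^t\not\to\m 0$. By \eqref{eq:x}, $\m x^t\not\to\m 0$.
\end{proof}

We can now give the corrected form of \cite[Thm.~2]{source}.

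\begin{theorem}\label{th:rate}
Consider any connected graph, $\rho>0$, $\alpha\in(0,1)$ and parameters as in \eqref{eq:range}.
\begin{enumerate}
\item[(i)] Let $R=|1-2\alpha|$. Then $\hat\beta_2<\hat\beta_1$ if and only if
\begin{equation}\label{eq:exact}
\mu-1<R^2\quad\text{and}\quad\mu|1-2\epsilon\alpha|R<R^2+\mu-1.
\end{equation}
\item[(ii)] With the other parameters fixed, $\beta_2>\beta_1$ for all sufficiently small $\epsilon$.
\item[(iii)] With the other parameters fixed, let either $\rho$ or $\alpha$ tend to $0$. Then eventually $\beta_1,\beta_2<1$, and
\begin{equation}\label{eq:ratio}
\frac{1-\beta_2}{1-\beta_1}\to\frac{\epsilon\mu}{2-\mu}.
\end{equation}
Thus, for small $\rho$ or small $\alpha$, we have $\beta_2<\beta_1$ if $\mu(1+\epsilon)>2$, and $\beta_2>\beta_1$ if $\mu(1+\epsilon)<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:L}, $\hat\beta_1=R$. By \eqref{eq:jury}, the roots of \eqref{eq:quad} have modulus below $R$ exactly when \eqref{eq:exact} holds. In that case the remaining eigenvalue also satisfies $\mu-1<R^2\le R$.

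(ii) As $\epsilon\downarrow0$, \eqref{eq:expa} gives $\beta_2\to1$, while $\beta_1$ is fixed and below $1$ by Lemma~\ref{lem:stable}.

(iii) Apply Lemma~\ref{lem:exp} to both algorithms. The factor $a/\nu$ equals $\alpha$ for the first and $\alpha\epsilon\mu/(2-\mu)$ for the second.
\end{proof}

By (i), the inequality claimed in \cite{source} fails for its own rates whenever $\mu\ge1+(1-2\alpha)^2$. At $\alpha=1/2$ it therefore fails for every choice in \eqref{eq:range}. It does hold when $1<\mu<1+(1-2\alpha)^2$ and $\epsilon$ is close to $1$.

Keeping the eigenvalue $1$ of $\m L$ does not rescue the claim, since both rates then equal $1$. The argument in \cite{source} places both roots of its Eq.~(22) inside the unit disk, but they are $1$ and $\mu-1$. If the eigenvalue $1$ is kept for \textsf{ADMM-GT} alone, the claim reduces to $\hat\beta_2<1$. Lemma~\ref{lem:L} proves this, but it does not compare the two algorithms.

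\section{Illustrative Examples}\label{sec:examples}
We take $n=1$ and $f_i(x)=x^2/2$, so that $\m r^t=\m y^t-\m s^t$ obeys \eqref{eq:filter} with zero input.

The first example shows divergence. Take two nodes and
\begin{equation*}
\rho=3,\quad\lambda=\mu=\tfrac32,\quad\alpha=\tfrac{10}{11},\quad\epsilon=\tfrac{11}{12}.
\end{equation*}
On states of the form $\m r=(r,-r)$ and $\m z=(z,-z)$, the filter is
\begin{align*}
r^{t+1}&=-\tfrac12r^t+\tfrac38z^t,\\
z^{t+1}&=\tfrac32z^t-\tfrac12z^{t-1}-\tfrac{15}2r^{t+1}.
\end{align*}
It has the solution $r^t=(-2)^t$, $z^t=-4(-2)^t$. Hence $\beta_2\ge2$, and by \eqref{eq:x} the estimates are unbounded for every $\gamma>0$. For \textsf{ADMM-GT}, $\m z^{t+1}=((1-\alpha)\m I+\alpha\m P/2)\m z^t$, so $\beta_1=6/11$. This refutes both Proposition~1 and Theorem~2 of \cite{source}. Here $\hat\beta_2=1/\sqrt2<9/11=\hat\beta_1$, so the open-loop rates can predict acceleration for a divergent method.

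The pseudocode in \cite{source} differs from the network equations analyzed there and in \cite{carnevale}: it has $\m A\m r^{t+1}$ in place of $\m P\m A\m r^{t+1}$ in \eqref{eq:z}. This appears to be a misprint, and reading it literally does not help. On two nodes, the states above then give the eigenvalue equation $w=2\ell\rho/(1+\rho)$, with $w$ and $\ell$ as in \eqref{eq:wl}. As $\sigma$ runs over $[1,\infty)$, $w$ goes from $0$ to $\infty$ while $\ell$ stays positive and bounded. So that version has an eigenvalue $\sigma>1$ for all parameters.

The second example concerns the rate of the estimates. On any graph, \eqref{eq:filter}--\eqref{eq:x} is now block triangular, with spectral radius $\max\{|1-\gamma|,\beta\}$. For $0<\gamma<1-\beta_1$, the estimates of \textsf{ADMM-GT} therefore converge with rate $1-\gamma$. Starting from zero filter states, \textsf{A2DMM-GT} gives $\m x^t=(1-\gamma)^t\m x^0$ whatever its parameters. So the claim also fails if it is read as a statement about $\m x^t$ at a common small step size.

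These examples do not contradict the simulations in \cite{source}. Those use $\lambda=0.2$, which is outside \eqref{eq:range}, and tune each method separately.

\section{Conclusions}\label{sec:conclusions}
Momentum does not always accelerate ADMM gradient tracking, and it can destroy convergence. Treating the tracking variables as one linear filter gives short proofs of what remains true. Condition \eqref{eq:safe} guarantees linear convergence for small step sizes on every connected graph. Condition \eqref{eq:exact} is the exact range of the open-loop rate inequality. For small $\rho$ or $\alpha$, the threshold for accelerating the auxiliary variables is $\mu(1+\epsilon)=2$. We leave open a closed-form comparison of the actual rates for all parameters, and the comparison of the two methods when each is optimally tuned.

\begin{thebibliography}{99}
\bibitem{qu} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
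\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{bastianello} N. Bastianello, R. Carli, L. Schenato, and M. Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{carnevale} G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, ``ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks,'' arXiv:2309.14142.
\bibitem{unifying} G. Carnevale, N. Mimmo, and G. Notarstefano, ``A unifying system theory framework for distributed optimization and games,'' arXiv:2401.12623.
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
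\bibitem{iutzeler} F. Iutzeler and J. M. Hendrickx, ``A generic online acceleration scheme for optimization algorithms via relaxation and inertia,'' arXiv:1603.05398.
\bibitem{cortild} D. Cortild and J. Peypouquet, ``Krasnoselskii--Mann iterations: Inertia, perturbations and approximation,'' arXiv:2401.16870.
\bibitem{source} E. Sebasti\'an, M. Franceschelli, A. Gasparri, E. Montijano, and C. Sag\"u\'es, ``Accelerated alternating direction method of multipliers gradient tracking for distributed optimization,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024, arXiv:2405.08590.
\bibitem{jury} E. I. Jury, \emph{Theory and Application of the z-Transform Method}. Wiley, 1964.
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1980.
\bibitem{yuan} K. Yuan, B. Ying, and A. H. Sayed, ``On the influence of momentum acceleration on online learning,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
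\bibitem{manteuffel} T. A. Manteuffel, ``Optimal parameters for linear second-degree stationary iterative methods,'' \emph{SIAM J. Numer. Anal.}, vol.~19, 1982.
\end{thebibliography}

\end{document}
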